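# Detecting Aberrant Agents with Constant Error per Attack Link in Directed Networks of Expanding Communities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Aberrant Linking Behavior, Sybil Defense, Directed Networks, Expansion, Semidefinite Programming, Spam Detection.

**Abstract:** Link-based detection of spam and fake accounts relies on the scarcity of links from normal to aberrant agents. We show that this one-sided property supports a worst-case guarantee, even if the normal network is directed and is not fast mixing. Each agent has out-weight at most one. An adversary creates any number of aberrant agents, chooses their links freely, and alters normal links of total weight $k$. A random sample of normal agents is then revealed. Suppose that the normal agents form communities of expansion $\phi$ and size at least $\sigma$, with arbitrary links between communities. We give a polynomial-time detector that needs a sampling rate of $O(\log(1/\delta)/\sigma)$ and misclassifies, in expectation, $O(k/\phi^2)$ agents plus a $\delta$ fraction of the normal agents. Its bound on accepted aberrant agents holds even if there are no communities. With exponential time the first term improves to $O(k/\phi)$, which is optimal. Under the Small-Set Expansion Hypothesis, $1/\phi^2$ is optimal for efficient detectors whose bound on accepted aberrant agents holds in every network. For undirected normal networks, we also prove that accurate detection is impossible unless communities cover most normal agents.

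## 1 INTRODUCTION

Spam websites, fake profiles and dubious news sources are cheap to create, and their owners decide where they link. What is expensive is a link from a normal agent. Hochbaum et al. (2019) call the resulting asymmetry *aberrant linking behavior*. They exploit it with a directed Markov Random Field (MRF), which they compare experimentally with random-walk methods such as TrustRank (Gyöngyi et al., 2004). Lacking ground truth, they score a partition by a variant of modularity. This leaves open the question behind their work: when does aberrant linking behavior, together with a few prior labels, reveal who the aberrant agents are?

For undirected networks, this question is studied under the name of Sybil defense. Performance is measured by the number of aberrant agents accepted per *attack link*, that is, per link from a normal agent to an aberrant one. If the $N$ normal agents form a fast-mixing graph, SybilLimit (Yu et al., 2008) accepts $O(\log N)$ aberrant agents per attack link, for up to $o(N/\log N)$ attack links. SybilRank (Cao et al., 2012) has a similar logarithmic guarantee. On random expanders, Gatekeeper (Tran et al., 2011) replaces $\log N$ by the logarithm of the number of attack links.

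The assumption of fast mixing is a known weakness of these results, because normal agents tend to form many communities (Viswanath et al., 2010; Mohaisen et al., 2010). Alvisi et al. (2013) therefore propose the more limited goal of white-listing a local region. The closest result we know on recovering such regions is by Kapralov and Kochetkova (2026). In an otherwise arbitrary regular undirected graph, they recognize clusters of expansion $\phi$ and outer conductance $\varepsilon\le c\phi^2$, up to an $(\varepsilon/\phi^2)^{\Omega(1)}$ fraction of their vertices, in sublinear time. Guarantees of this kind count every link that leaves a community against the algorithm, including links to other normal agents.

Bressan et al. (2026) study an undirected model in which aberrant agents, no more numerous than the normal ones, attach to $b$ normal agents. If all balanced vertex cuts of the normal graph are large, they obtain constant accuracy from $O(b\sqrt{\log N})$ label queries. Their model allows unbounded degrees and is not contained in ours.

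Direction is a separate obstacle. Links into the normal set cost the adversary nothing, so the normal set need not be a sparse cut once directions are ignored.

In this paper, we handle direction and multiple communities together, with no logarithmic loss per attack link. The detector is a weighted vote of the agents with prior labels. Its weights are an optimal strategy in a game against an opponent who ranks the agents and pays only for links that point downward. Placing all normal agents on top costs this opponent only the attack links. We deduce that an optimal strategy for the whole network is nearly optimal on the normal agents alone, whatever the adversary has built around them.

The main contributions are as follows. They assume out-weights at most one and priors sampled independently of the attack.

1. We give a polynomial-time detector that accepts, in expectation, $O(1/\phi^2)$ aberrant agents per unit of attack weight in every network. It rejects few normal agents if most of them lie in sufficiently large communities of expansion $\phi$ (Theorem 1). For $t$ communities of equal size and constant expansion, $O(t)$ priors keep the expected error below $N/100$ against attacks of weight up to a constant times $N$.
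2. We show that communities are necessary when the normal network is undirected. If any detector succeeds on such a network, so does ours, with quantified losses in the number of priors and in the tolerated attack (Theorem 2).
3. We show that the optimal error per unit of attack weight is of order $1/\phi$ with unlimited computation. Under the Small-Set Expansion Hypothesis, it is of order $1/\phi^2$ for efficient detectors whose bound on accepted aberrant agents holds in every network (Theorem 3).

Section 2 defines the problem, and section 3 presents the detector. Section 4 gives its guarantees, section 5 gives the lower bounds, and section 6 concludes. Proofs are deferred to the appendix.

## 2 PRELIMINARIES

**Notation.** The observed network is a directed graph $G=(V,A)$ on $n$ agents with rational weights $w_{ij}\ge 0$. We assume that $\sum_j w_{ij}\le 1$ for every $i$, which can be enforced by scaling each agent's links as in PageRank. In-degrees are unrestricted. The agents are split into an unknown normal set $C_0$, of size $N\ge1$, and an aberrant set $C_1$. For any matrix $Y$ we write $Y(S,T)=\sum_{i\in S,j\in T}Y_{ij}$. We set $W_{01}=w(C_0,C_1)$ and $z^+=\max\{z,0\}$.

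**Attacks.** Before the attack, the normal agents form a *normal network* on $C_0$ with weights $h_{ij}$, again with out-weights at most one. An attack produces any $G$ on a superset of $C_0$. Its *cost* is

$$k=W_{01}+R,\qquad R=\sum_{i,j\in C_0}(h_{ij}-w_{ij})^+ .$$

The adversary pays for attack links and for removed normal links. Aberrant agents and their out-links are free. Rewriting all out-links of one normal agent costs at most 2.

**Communities.** Let $0<\phi\le1$ and $\sigma\ge1$. A set $K\subseteq C_0$ is a *$(\phi,\sigma)$-community* if $|K|\ge\sigma$ and

$$h(T,K\setminus T)\ge\phi\min\{|T|,|K\setminus T|\}\quad\forall\, T\subseteq K.$$

There is no condition on the links that enter or leave $K$. We let $u(\phi,\sigma)$ be the smallest number of normal agents left uncovered by a family of disjoint $(\phi,\sigma)$-communities. The communities are not known to the detector.

**Priors.** After $G$ is fixed, each normal agent is placed in the prior set $P$ independently with probability $q$. Such a set is obtained, for example, by auditing each agent with probability $q$. No aberrant priors are needed.

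**Output.** A *detector* receives $G$, $P$ and numerical parameters. It returns a set $X\subseteq V$ of accepted agents. Its *error* is $|X\cap C_1|+|C_0\setminus X|$.

**Existing Algorithms.** The MRF of Hochbaum et al. (2019) chooses $x\in[0,1]^V$ to minimize $\sum w_{ij}(x_j-x_i)^+$ plus a multiple of the squared deviations from the priors. It then accepts the agents below a threshold. This method needs many priors when the attack is large.

**Claim 1.** *Let $x$ be optimal for the MRF, with prior value 0 on $P$ and prior value 1 on any other agents that have priors. For $\tau\le 1$, the set $X=\{i:x_i<\tau\}$ satisfies $w(X,V\setminus X)\le|P|$.*

Suppose that the attack links are spread evenly over $C_0\times C_1$. A set with at least half of $C_0$ and at most half of $C_1$ then has out-weight at least $W_{01}/4$. The MRF thus needs $W_{01}/4$ priors to return such a set. The number of priors used below does not grow with $W_{01}$.

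## 3 TRUST MATRIX MODEL

A *trust matrix* on $U\subseteq V$ is a symmetric matrix $Y$, indexed by $U$, with

$$0\le Y_{ij}\le 1/\sigma,\qquad \sum_{j\in U}Y_{ij}\le1 .$$

Each agent has at most one unit of trust. To use all of it, the agent must spread it over at least $\sigma$ agents.

We test a trust matrix against relaxed rankings. Fix a unit vector $v$. A *vector ordering* of $U$ is a family of Euclidean vectors $s_{iz}$, for $i,z\in U$, such that

$$s_{iz}=-s_{zi},\qquad \|s_{iz}\|\le1 .$$

It assigns to each pair $(i,j)$ the *descent*

$$\ell_{ij}(s)=\max_{z\in U}\Delta(s_{iz},s_{jz})^+,\qquad \Delta(a,b)=\frac{\|a-b\|^2+2\langle a-b,v\rangle}{8}.$$

Since $\|a-b\|\le2$, descents lie in $[0,1]$.

Any real ranks $t_i$ give the *integral* ordering $s_{iz}=\operatorname{sign}(t_i-t_z)\,v$. Here $\|s_{ij}\|^2$ indicates whether $i$ and $j$ have different ranks. The descent is 0 if $t_i\le t_j$. It is at least $3/8$ if $t_i>t_j$, as seen by taking $z=i$. As in the MRF, only one direction is penalized.

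The function $\Delta$ is a variant of the directed distance of Agarwal et al. (2005). Antisymmetric variables on pairs are familiar from semidefinite relaxations of layout problems (Anjos et al., 2005).

For a trade-off parameter $\lambda>0$, define

$$F_U(Y,s)=\sum_{i,j\in U}w_{ij}\,\ell_{ij}(s)+\lambda\sum_{i,j\in U}Y_{ij}\left(1-2\|s_{ij}\|^2\right),$$

and let $\operatorname{val}_U(Y)$ be the minimum of $F_U(Y,s)$ over all vector orderings of $U$. Trust earns a reward, which turns into a penalty if the opponent separates the two agents. The opponent pays for the descending links. Our optimization problem is

$$\max\ \operatorname{val}_V(Y)\quad\text{s.t. } Y \text{ is a trust matrix on } V. \tag{Trust}$$

**Claim 2.** *A trust matrix with value within $\eta$ of the optimum of* (Trust) *can be computed in time polynomial in the input size and $\log(1/\eta)$.*

**The Detector.** Given $\phi,\sigma,q$ and a tolerance $\delta$:

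1. Set $\lambda=\phi^2/64000$. Let $\eta$ be the minimum of $\lambda q\delta/8$ and all positive arc weights.
2. Solve (Trust) to within $\eta$, obtaining $Y$. This step does not use $P$.
3. Accept agent $i$ if $\sum_{j\in P}Y_{ij}\ge q/2$.

The *integral detector* is the same, except that $\lambda=\phi/22$ and $\operatorname{val}$ is a minimum over integral orderings only. In that case (Trust) is a linear program of exponential size.

## 4 PERFORMANCE GUARANTEES

### 4.1 Isolating the Normal Agents

Aberrant agents may account for nearly all of the objective in (Trust). Nevertheless, their effect on the normal agents is bounded by $W_{01}$.

**Claim 3.** *Let $Y$ be within $\eta$ of optimal for* (Trust)*. Let $(C_0,C_1)$ be any partition of $V$, and let $Y_0$ be the restriction of $Y$ to $C_0$. Every trust matrix $Z$ on $C_0$ satisfies*

$$\operatorname{val}_{C_0}(Z)+2\lambda\,Y(C_0,C_1)\ \le\ \operatorname{val}_{C_0}(Y_0)+W_{01}+\eta .$$

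*The same holds if only integral orderings are allowed.*

Neither $|C_1|$ nor $w(C_1,C_0)$ appears. Comparison with a modified solution is a standard device in semidefinite approaches to planted partitions (Makarychev et al., 2012; Cai and Li, 2015). The property specific to our relaxation is that any vector ordering can be stacked on any other, and all upward links then have descent zero.

### 4.2 Communities Are Expensive to Separate

We use a directed Cheeger inequality of the type introduced by Lau et al. (2023). Their normalization involves in-degrees as well as out-degrees. We therefore prove the version we need, borrowing their idea of rounding two orderings.

**Claim 4.** *Let $K$ be a $(\phi,\sigma)$-community. For all vectors $x_i$ with mean $\bar x$ and all reals $r_i$, indexed by $i\in K$,*

$$\sum_{i,j\in K}h_{ij}\left(\|x_i-x_j\|^2+r_i-r_j\right)^+\ \ge\ \frac{\phi^2}{2000}\sum_{i\in K}\|x_i-\bar x\|^2 .$$

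If a vector ordering has little descent in $K$, Claim 4 shows that $s_{iz}$ hardly depends on $i$. By antisymmetry it then hardly depends on $z$, and so it must be close to zero.

**Claim 5.** *Let $K$ be a $(\phi,\sigma)$-community and let $\lambda=\phi^2/64000$. Every vector ordering of $C_0$ satisfies*

$$\sum_{i,j\in K}h_{ij}\,\ell_{ij}(s)\ \ge\ \frac{2\lambda}{|K|}\sum_{i,z\in K}\|s_{iz}\|^2 .$$

*For integral orderings this holds with $\lambda=\phi/22$.*

### 4.3 Main Result

**Theorem 1.** *Let $\phi,q\in(0,1]$, $\delta\in(0,1/2]$ and $\sigma\ge1$ be rationals with $q\sigma\ge24\ln(2/\delta)$. The detector of section 3 runs in polynomial time. For every normal network and every attack of cost $k$, its output satisfies*

$$\mathbb E\,|X\cap C_1|\le \frac{2W_{01}}{\lambda}, \tag{a}$$

$$\mathbb E\,|C_0\setminus X|\le 4\,u(\phi,\sigma)+\frac{4k}{\lambda}+\delta N, \tag{b}$$

*where $\lambda=\phi^2/64000$ and the expectations are over the priors. The integral detector runs in exponential time and satisfies the same bounds with $\lambda=\phi/22$.*

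The detector does not need to know $k$, and the theorem places no upper limit on it. Bound (a) does not involve communities. An overly optimistic choice of $\phi$ or $\sigma$ can cause normal agents to be rejected, but it cannot invalidate (a).

Bound (b) also applies to networks that are only assumed to be hard to shatter. This follows from recursive partitioning, as in Kannan et al. (2004).

**Claim 6.** *Let $1\le\sigma\le N$, $0<\phi\le 1$ and $L=\log_2(2N/\sigma)$. Every normal network can be partitioned into $(\phi,\sigma)$-communities and parts of size less than $\sigma$, so that deleting arcs of weight at most $\phi NL$ confines each strongly connected component to one part. If $h$ is symmetric, the arcs between parts have total weight at most $2\phi NL$.*

**Corollary 1.** *Let $\sigma$ and $L$ be as in Claim 6, and let $0<\varepsilon\le1$. Suppose that deleting arcs of weight at most $\varepsilon N$ from the normal network never leaves more than $\alpha N$ agents in strongly connected components of size less than $\sigma$. Then $u(\varepsilon/L,\sigma)\le\alpha N$. With $\phi=\varepsilon/L$, the detector of Theorem 1 has expected error at most $(4\alpha+\delta)N+O(kL^2/\varepsilon^2)$.*

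## 5 LOWER BOUNDS

### 5.1 Arbitrary Detectors

The adversary can duplicate any group of agents that receives few links. Symmetry arguments of this kind go back at least to Cheng and Friedman (2005).

**Claim 7.** *Let $T_1,\dots,T_r\subseteq C_0$ be disjoint. For every detector, even one designed for the normal network $h$, there is an attack of cost $\sum_l h(C_0\setminus T_l,T_l)$ on which the expected error is at least $\sum_l|T_l|(1-q)^{|T_l|}$.*

This accounts for each term of Theorem 1. Let $q,\phi\le1/2$. Let $h$ consist of disjoint complete digraphs on $\sigma\ge 2$ agents with arc weights $2\phi/\sigma$. Each is a $(\phi,\sigma)$-community.

- Taking the $T_l$ to be single agents gives error at least $\frac12\min\{N,\lfloor k/(2\phi)\rfloor\}$ at cost at most $k$. The rate of the integral detector is therefore optimal up to a constant.
- Taking the $T_l$ to be the communities gives error at least $4^{-q\sigma}N$ at no cost. Error $\delta N$ therefore requires $q\sigma=\Omega(\log(1/\delta))$.
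- Adding $u$ isolated normal agents and duplicating them gives error at least $u/2$ at no cost.

Claims 6 and 7 together show that, in undirected networks, the community assumption cannot be avoided.

**Theorem 2.** *Let $h$ be symmetric, let $1/N\le q\le1/2$ and $\alpha,\varepsilon\in(0,1/2]$, and put $L=\log_2(2qN)$. Suppose that some detector with prior rate $q$ has expected error at most $\alpha N$ against all attacks on $h$ of cost at most $\varepsilon N$. Then*

$$u\!\left(\frac{\varepsilon}{2L},\frac1q\right)\le4\alpha N .$$

*Consequently, if $q'=24q\ln(2/\alpha)\le1$, the polynomial-time detector with these community parameters and prior rate $q'$ has expected error $O(\alpha N)$ against all attacks of cost at most $\alpha\varepsilon^2N/L^2$.*

The detector in the hypothesis may know $h$ and use unlimited time. The factor $L$ is logarithmic in the expected number of priors, which may be far smaller than $N$.

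### 5.2 Efficient Detectors

The gap between $1/\phi$ and $1/\phi^2$ is computational, at least for detectors that satisfy a bound like (a) in every network.

**Theorem 3.** *Assume the Small-Set Expansion Hypothesis (Raghavendra and Steurer, 2010) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $c>0$ such that, for every positive integer $B$ and every sufficiently small $\phi>0$, no randomized polynomial-time detector with prior rate $q=B/n$ has both of the following properties on networks with $n\ge B$ agents:*

*(i) $\mathbb E|X\cap C_1|\le c\,W_{01}/\phi^2$ for every network and every normal set;*

*(ii) $\mathbb E|X|\ge n/2$ whenever all agents are normal, there is no attack, and there is a $(\phi,0.99n)$-community.*

Theorem 1 with $B=144$, $\sigma=n/2$ and $\delta=1/10$ gives both properties with a larger constant in place of $c$.

## 6 CONCLUSIONS

We showed that aberrant linking behavior, with a few random priors per community, suffices to detect aberrant agents when the normal agents form large expanding communities. The error per attack link depends only on the expansion. It does not depend on the size of the network, the links between communities, or the links created by aberrant agents.

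Three limitations remain. The semidefinite program has a vector for each pair of agents, so it is far slower than a minimum cut. The priors must be independent of the attack. Finally, we proved that communities are necessary only for undirected normal networks. For nearly acyclic networks, such as citation graphs, bound (a) holds but bound (b) is uninformative.

## APPENDIX

**Proof of Claim 1.** Raise $x_i$ by a small $t>0$ for every $i\in X\setminus P$, keeping these values below $\tau$. No deviation penalty increases. The penalty on arcs from $X\setminus P$ to $V\setminus X$ falls by $t\,w(X\setminus P,V\setminus X)$. Only arcs from $X\cap P$ to $X\setminus P$ can have a larger penalty, each by at most $t$ times its weight. Optimality gives $w(X\setminus P,V\setminus X)\le w(X\cap P,X\setminus P)$. Hence $w(X,V\setminus X)\le w(X\cap P,V)\le|P|$. □

**Proof of Claim 2.** Number the agents. A vector ordering is described by the Gram matrix of $v$ and the $s_{iz}$ with $i<z$. With the entry $\langle v,v\rangle=1$ fixed, these matrices form a bounded convex set with a polynomial-time membership test. The set contains a ball of inverse-polynomial radius around $\operatorname{diag}(1,\frac12,\dots,\frac12)$.

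Each $\ell_{ij}$ is a maximum of linear functions of the Gram matrix, so $F_V(Y,\cdot)$ is convex. The ellipsoid method (Grötschel et al., 1988, Chapter 4) therefore evaluates $\operatorname{val}_V(Y)$, for any rational symmetric $Y$, in time polynomial in the input size and the number of digits requested.

As a minimum of affine functions of $Y$ with coefficients bounded by $\lambda$, $\operatorname{val}_V$ is concave and Lipschitz. The trust matrices form an explicit full-dimensional polytope in the space of symmetric matrices. A second application of the ellipsoid method gives a nearly optimal, nearly feasible point. A small step toward an interior point makes it feasible. □

**Proof of Claim 3.** Let $Y_1$ be the restriction of $Y$ to $C_1$. The block-diagonal matrix $Z\oplus Y_1$ is a trust matrix on $V$. Restricting an ordering of $V$ to $C_0$ or $C_1$ does not increase any descent, and descents are nonnegative. Hence

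$$\operatorname{val}_{C_0}(Z)+\operatorname{val}_{C_1}(Y_1)\le\operatorname{val}_V(Z\oplus Y_1)\le\operatorname{val}_V(Y)+\eta. \tag{1}$$

Take orderings $s^0$ of $C_0$ and $s^1$ of $C_1$ that attain $\operatorname{val}_{C_0}(Y_0)$ and $\operatorname{val}_{C_1}(Y_1)$. Place them in one space with the same $v$. Extend them to an ordering $s$ of $V$ by setting

$$s_{iz}=v,\quad s_{zi}=-v\qquad\text{for } i\in C_0,\ z\in C_1.$$

If $s^0$ and $s^1$ are integral, so is $s$. There are three kinds of arcs $(i,j)$.

*Both ends on the same side.* For $z$ on the other side, $s_{iz}=s_{jz}$. The descent is therefore unchanged.

*$i\in C_0$ and $j\in C_1$.* The descent is at most 1.

*$i\in C_1$ and $j\in C_0$.* For $z\in C_0$ and $z\in C_1$ respectively,

$$\Delta(-v,s_{jz})=\frac{\|s_{jz}\|^2-1}{8}\le0,\qquad \Delta(s_{iz},v)=\frac{\|s_{iz}\|^2-1}{8}\le0 .$$

The descent is therefore 0.

Pairs on opposite sides have $1-2\|s_{ij}\|^2=-1$, and each occurs in both orders. Thus

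$$\operatorname{val}_V(Y)\le F_V(Y,s)\le\operatorname{val}_{C_0}(Y_0)+\operatorname{val}_{C_1}(Y_1)+W_{01}-2\lambda Y(C_0,C_1).$$

Combining this with (1) and cancelling $\operatorname{val}_{C_1}(Y_1)$ proves the claim. □

**Proof of Claim 4.** All sums are over $K$. Translate so that $\bar x=0$. Let $a_i=\|x_i\|$, $d_{ij}=\|x_i-x_j\|$ and $Q=\sum_i a_i^2$, so that $\sum_{i<j}d_{ij}^2=|K|Q$. Let $\mathcal E$ be the left side of the claim.

*Step 1: a scalar inequality.* Every $T\subseteq K$ has $h(T,K\setminus T)\ge\phi|T||K\setminus T|/|K|$. Integrating over the sets $T=\{i:t_i>\theta\}$ gives, for any reals $t_i$,

$$\sum_{i,j}h_{ij}(t_i-t_j)^+\ge\frac{\phi}{|K|}\sum_{i<j}|t_i-t_j|.$$

Apply this to $t=Mr+y$ and to $t=Mr-y$, where $M>0$ and $y\in\mathbb R^K$. Averaging the two inequalities and using the triangle inequality gives

$$\sum_{i,j}h_{ij}\bigl(|y_i-y_j|+M(r_i-r_j)\bigr)^+\ge\frac{\phi}{|K|}\sum_{i<j}|y_i-y_j|. \tag{2}$$

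Write $x_i=a_i\hat x_i$ with unit vectors $\hat x_i$. Let $g$ be a standard Gaussian vector, and take $y_i=a_i^2\sin\langle g,\hat x_i\rangle$.

*Step 2: the right side of (2).* Fix $i,j$ and let $\rho=\langle\hat x_i,\hat x_j\rangle$. The Gaussian characteristic function gives $\mathbb E[\sin\langle g,\hat x_i\rangle\sin\langle g,\hat x_j\rangle]=e^{-1}\sinh\rho$. Since $\sinh 1\ge1$ and $\sinh1-\sinh\rho\ge1-\rho$,

$$\begin{aligned}e\,\mathbb E(y_i-y_j)^2&=(a_i^2-a_j^2)^2\sinh1+2a_i^2a_j^2(\sinh1-\sinh\rho)\\&\ge a_i^4+a_j^4-2a_i^2a_j^2\rho=\|a_ix_i-a_jx_j\|^2 .\end{aligned}$$

Moreover,

$$\langle a_ix_i-a_jx_j,\ x_i-x_j\rangle=\tfrac12(a_i+a_j)\left(d_{ij}^2+(a_i-a_j)^2\right),$$

so $\|a_ix_i-a_jx_j\|\ge\frac12(a_i+a_j)d_{ij}$. As $|y_i-y_j|\le(a_i+a_j)^2$ always holds, we obtain $\mathbb E|y_i-y_j|\ge d_{ij}^2/(4e)\ge d_{ij}^2/11$. The right side of (2) thus has expectation at least $\phi Q/11$.

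*Step 3: the left side of (2).* From $|a_i-a_j|\le d_{ij}$ we get

$$|a_i^2-a_j^2|\le 2a_id_{ij}+d_{ij}^2,\qquad a_i\|\hat x_i-\hat x_j\|\le d_{ij}+|a_i-a_j|\le2d_{ij}.$$

Write $\langle g,\hat x_i-\hat x_j\rangle=\|\hat x_i-\hat x_j\|\gamma_{ij}$ with $\gamma_{ij}$ standard Gaussian. The sine is bounded by 1 and is 1-Lipschitz. For any $\beta>0$, therefore,

$$\begin{aligned}|y_i-y_j|&\le|a_i^2-a_j^2|+a_i^2|\langle g,\hat x_i-\hat x_j\rangle|\\&\le d_{ij}^2+2a_id_{ij}(1+|\gamma_{ij}|)\\&\le(1+\beta)d_{ij}^2+a_i^2(1+|\gamma_{ij}|)^2/\beta .\end{aligned}$$

Take $M=1+\beta$. We have $\mathbb E(1+|\gamma_{ij}|)^2\le4$, and the bound on out-weights gives $\sum_{i,j}h_{ij}a_i^2\le Q$. The left side of (2) thus has expectation at most $(1+\beta)\mathcal E+4Q/\beta$.

With $\beta=88/\phi$, Steps 2 and 3 give $(89/\phi)\mathcal E\ge\phi Q/22$. Hence $\mathcal E\ge\phi^2Q/2000$. □

**Proof of Claim 5.** All sums are over $K$. Let $D=\sum_{i,j}h_{ij}\ell_{ij}(s)$, $S=\sum_{i,z}\|s_{iz}\|^2$ and $m_z=\frac1{|K|}\sum_i s_{iz}$. For each $z\in K$, apply Claim 4 with $x_i=s_{iz}$ and $r_i=2\langle s_{iz},v\rangle$. Its left side is at most $8D$. Summing over $z$,

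$$8|K|D\ge\frac{\phi^2}{2000}\sum_{i,z}\|s_{iz}-m_z\|^2=\frac{\phi^2}{2000}\Bigl(S-|K|\sum_z\|m_z\|^2\Bigr).$$

Antisymmetry gives $\sum_z s_{iz}=-|K|m_i$ and $\sum_z m_z=0$. Expanding a sum of squares,

$$0\le\sum_{i,z}\|s_{iz}-m_z+m_i\|^2=S-2|K|\sum_z\|m_z\|^2 .$$

Therefore $8|K|D\ge\phi^2S/4000$, which is the first assertion.

Now let $s$ be integral. Let $T_+$ and $T_-$ be the agents of $K$ with rank strictly above and strictly below a median rank. Each has size at most $|K|/2$. Put $p=\max\{|T_+|,|T_-|\}$. All arcs from $T_+$ to $K\setminus T_+$, and all arcs from $K\setminus T_-$ to $T_-$, have descent at least $3/8$. Hence $D\ge3\phi p/8$. Every pair with different ranks meets $T_+\cup T_-$, so $S\le4|K|p$. It follows that $D\ge3\phi S/(32|K|)\ge \phi S/(11|K|)$. □

**Proof of Theorem 1.** The running time follows from Claim 2. The rest of the proof applies to both detectors.

*Little trust crosses the partition.* Claim 3 with $Z=Y_0$ gives

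$$Y(C_0,C_1)\le\frac{W_{01}+\eta}{2\lambda}. \tag{3}$$

*Much trust stays in $C_0$.* Choose disjoint communities that cover $N-u$ agents, where $u=u(\phi,\sigma)$. Set $Z_{ij}=1/|K|$ if $i$ and $j$ lie in the same community $K$, and $Z_{ij}=0$ otherwise. This is a trust matrix whose entries sum to $N-u$. Descents lie in $[0,1]$, so every ordering $s$ of $C_0$ allowed to the opponent satisfies

$$F_{C_0}(Z,s)\ge\lambda(N-u)-R+\sum_K\Bigl(\sum_{i,j\in K}h_{ij}\ell_{ij}(s)-\frac{2\lambda}{|K|}\sum_{i,j\in K}\|s_{ij}\|^2\Bigr).$$

Each bracket is nonnegative by Claim 5. Hence $\operatorname{val}_{C_0}(Z)\ge\lambda(N-u)-R$. The ordering $s=0$ shows that $\operatorname{val}_{C_0}(Y_0)\le\lambda Y(C_0,C_0)$. Claim 3 now gives

$$Y(C_0,C_0)\ge N-u-\frac{k+\eta}{\lambda}. \tag{4}$$

*Bound (a).* Each accepted agent receives a vote of at least $q/2$, so $|X\cap C_1|\le(2/q)Y(P,C_1)$. Since $Y$ does not depend on $P$, (3) gives

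$$\mathbb E|X\cap C_1|\le2Y(C_0,C_1)\le(W_{01}+\eta)/\lambda .$$

If $W_{01}>0$, then $\eta\le W_{01}$ and (a) follows. If $W_{01}=0$, then (3) gives $Y(C_0,C_1)<q/2$, and no aberrant agent is accepted.

*Bound (b).* Call $i\in C_0$ *weak* if $Y(\{i\},C_0)<3/4$. Row sums are at most 1. By (4), the number of weak agents is at most

$$4u+4(k+\eta)/\lambda\le4u+4k/\lambda+\delta/2 .$$

If $i$ is not weak, $\sigma\sum_{j\in P}Y_{ij}$ is a sum of independent variables in $[0,1]$ with mean $\nu\ge3q\sigma/4$. Rejection requires this sum to be below $q\sigma/2\le2\nu/3$. By the Chernoff bound, this has probability at most

$$e^{-\nu/18}\le e^{-q\sigma/24}\le\delta/2 .$$

Adding the two contributions and using $N\ge1$ proves (b). □

**Proof of Claim 6 and Corollary 1.** Start with the single part $C_0$. While a part $K$ of size at least $\sigma$ has a subset $T$ with $h(T,K\setminus T)<\phi\min\{|T|,|K\setminus T|\}$, split it and delete the arcs from $T$ to $K\setminus T$. Charge $\phi$ to each agent on the smaller side.

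An agent is charged only when its part has size at least $\sigma$, and the part then shrinks by at least half. Each agent is thus charged at most $L$ times, and the deleted weight is at most $\phi NL$. No remaining cycle crosses a split. If $h$ is symmetric, the undeleted arcs between parts weigh as much as the deleted ones.

For the corollary, take $\phi=\varepsilon/L$. After the deletion, every agent in a small part lies in a strongly connected component of size less than $\sigma$. There are at most $\alpha N$ such agents, and Theorem 1 applies. □

**Proof of Claim 7.** Construct $G$ with two copies of each $T_l$ and one copy of every other agent. Treat each arc $(i,j)$ of $h$ as follows.

- If $i$ and $j$ lie in the same $T_l$, put the arc in both copies of $T_l$.
- If $j\in T_l$ and $i\notin T_l$, join every copy of $i$ to both copies of $j$ with weight $h_{ij}/2$.
- If $j$ lies in no $T_l$, join every copy of $i$ to $j$ with weight $h_{ij}$.

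Out-weights are preserved. Independently for each $l$, declare a uniformly random copy of $T_l$ normal and the other copy aberrant. Agents with one copy are normal. Each outcome is an attack on $h$ with $W_{01}=R=\frac12\sum_l h(C_0\setminus T_l,T_l)$, and $G$ is the same for all outcomes.

With probability $(1-q)^{|T_l|}$, neither copy of $T_l$ contains a prior. Conditioned on any such $P$, the two copies are equally likely to be normal. Each of their $2|T_l|$ agents is then misclassified with probability $1/2$. The stated bound holds on average over the outcomes, and hence for one of them. □

**Proof of Theorem 2.** Apply Claim 6 with $\sigma=1/q$ and $\phi=\varepsilon/(2L)$. Let $T_1,\dots,T_r$ be the parts of size less than $\sigma$. The attack of Claim 7 costs at most $2\phi NL=\varepsilon N$. Since $(1-q)^{1/q}\ge1/4$, it forces expected error at least $\frac14\sum_l|T_l|$. Hence $u(\phi,\sigma)\le\sum_l|T_l|\le4\alpha N$.

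Theorem 1 with $\delta=\alpha$ and prior rate $q'$ bounds the expected error by $17\alpha N+O(kL^2/\varepsilon^2)$. This is $O(\alpha N)$ for the stated range of $k$. □

**Proof of Theorem 3.** We use Theorem 3.5 of Raghavendra et al. (2012), together with the $\Omega(\sqrt\varepsilon)$ bound on Gaussian expansion noted in their Remark 3.4. These give an absolute constant $c_0>0$ with the following property. For every integer $r\ge2$ and all sufficiently small $\varepsilon$, the Small-Set Expansion Hypothesis implies that the two cases below are NP-hard to distinguish. The input is a symmetric probability distribution $\omega$ on $U\times U$ with marginal $\mu$.

- **Yes:** $U$ has a partition into sets $U_1,\dots,U_r$ of measure $1/r$ with $\sum_l\omega(U_l,U\setminus U_l)\le2\varepsilon$.
- **No:** every $S$ with $0.005\le\mu(S)\le0.995$ has $\omega(S,U\setminus S)\ge c_0\sqrt\varepsilon$.

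Set $r=16B$, $\varepsilon=9\phi^2/c_0^2$, $c=c_0^2/144$ and $M=1000r|U|$. Replace each $a\in U$ by $n_a=\lceil M\mu_a\rceil$ agents. Join each copy of $a$ to each copy of $b$ with weight $M\omega_{ab}/(n_an_b)$. The resulting network is symmetric and has out-weights at most one. Its size satisfies $M\le n\le1.001M$.

Suppose that a detector has properties (i) and (ii). Run it on this network with $P$ sampled from all of $V$ at rate $q=B/n$.

*Yes case.* Let $V_l$ consist of the copies of $U_l$, so that $|V_l|\le2n/r$. Conditioned on $P\cap V_l=\emptyset$, the set $P$ is distributed as the priors for the normal set $V\setminus V_l$. Property (i) then bounds the expectation of $|X\cap V_l|$. The conditioning fails with probability at most $q|V_l|\le2B/r$. Summing over $l$,

$$\mathbb E|X|\le\frac{c}{\phi^2}\cdot2\varepsilon M+\frac{2B}{r}\,n\le\frac n8+\frac n8=\frac n4 .$$

*No case.* We first show that

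$$w(T,V\setminus T)\ge\phi n\quad\text{whenever } 0.01n\le|T|\le0.99n. \tag{5}$$

Let $t_a$ be the fraction of the copies of $a$ that lie in $T$, and let $S=\{a:t_a\ge1/2\}$. Then

$$w(T,V\setminus T)=\frac M2\sum_{a,b}\omega_{ab}\bigl[t_a(1-t_b)+t_b(1-t_a)\bigr].$$

The bracket is always at least $\min\{t_a,1-t_a\}$. It is at least $1/2$ if exactly one of $a,b$ lies in $S$.

If $\sum_a\mu_a\min\{t_a,1-t_a\}\ge0.004$, the cut has weight at least $0.002M$. Otherwise, note that $\sum_a\mu_at_a\ge(|T|-|U|)/M\ge0.009$, and likewise $\sum_a\mu_a(1-t_a)\ge0.009$. Thus $0.005\le\mu(S)\le0.995$, and the cut has weight at least $Mc_0\sqrt\varepsilon/2=1.5\phi M$. For small $\phi$, both cases give (5).

Now start with $K=V$. Repeatedly remove a set $T\subseteq K$ with $|T|\le|K|/2$ and $w(T,K\setminus T)<\phi|T|$. At every stage, the union of the removed sets has out-weight less than $\phi n$. If its size ever reached $0.01n$, then at the first such stage it would be at most $0.51n$, contradicting (5). By the symmetry of $w$, the final $K$ is a $(\phi,0.99n)$-community. Property (ii) gives $\mathbb E|X|\ge n/2$.

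A constant number of independent runs distinguishes the two cases with probability at least $2/3$. This contradicts the assumptions. □
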